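\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{Neural networks: is one function hard for all of them?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the estimates from below of Petrova and Wojtaszczyk for the approximation of a compact subset of a Banach space by feed-forward neural networks. We show that the estimates persist, in wide ranges of the width, depth and weights, when the activation function is chosen after the target from an infinite-dimensional family of analytic functions. If the set is convex, a single function obeys them for all widths, depths, weights and all such activations at once, up to a factor that is summable over dyadic scales. Neither summability nor analyticity can be dropped.
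\end{abstract}

\section{Introduction}
Estimates from below tell us what cannot be gained by a better design of a neural network (NN). Usually they fix the design first and only then produce a function that it approximates poorly. Applications proceed in the opposite order: the target is given, and the width, the depth, the size of the weights and often the activation function are tuned to it. One would like to know how much this tuning can achieve.

Let $\Sigma(W,\ell,\sigma;w)$ be the set of outputs of feed-forward NNs with width $W\ge2$, depth $\ell$, Lipschitz activation $\sigma$ and parameters bounded by $w$. Such a network has $n\asymp W^2\ell$ parameters if $\ell>1$, and $n\asymp W$ if $\ell=1$. Suppose that the entropy numbers of a compact subset $\cK$ of a Banach space $X$ satisfy $\epsilon_m(\cK)_X\gtrsim\psi(m)$, where
\begin{equation}\label{psi}
\psi(m)=m^{-\alpha}[\log_2m]^\beta\quad\text{or}\quad\psi(m)=[\log_2m]^{-\alpha},\qquad \alpha>0,\ \beta\in\R .
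\end{equation}
Petrova and Wojtaszczyk \cite[Theorem 4.1]{PW} proved that then
\begin{equation}\label{PW}
\sup_{f\in\cK}\ \inf_{\Phi\in\Sigma(W,\ell,\sigma;w)}\|f-\Phi\|_X\gtrsim\psi(N_0),\qquad N_0:=n\ell\log_2(W(w+1)).
\end{equation}
The right side of (\ref{PW}) cannot be enlarged in general, since Nagler \cite{N} has shown that ReLU networks with $w=1$ attain it on H\"older balls.

In this paper, we strengthen the left side by choosing the design after the target. Our main result, Theorem \ref{main}, contains (\ref{PW}) and has the following consequences.
\begin{itemize}
\item \emph{The activation may depend on $f$.} For $w\le n^\delta$ and $W\ge\log_2\ell$, the infimum in (\ref{PW}) can also be taken over an infinite-dimensional family of analytic activations that contains $\tanh$, softplus, SiLU and GELU. For fixed $\ell\ge2$, every neuron may even choose its own activation. Nothing is lost in the estimate.
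\item \emph{The function $f$ need not depend on the network.} If $\cK$ is convex, there is one $f\in\cK$ such that
\begin{equation}\label{one}
\inf_{\Phi\in\Sigma(W,\ell,\sigma;w)}\|f-\Phi\|_X\gtrsim\frac{\psi(N_0)}{\log_2N_0\,[\log_2\log_2N_0]^2}\qquad\text{for all }W,\ell,w .
\end{equation}
The same $f$ serves all the analytic activations above, in the stated ranges.
\end{itemize}
The theorem also replaces $N_0$ by a quantity attached to each network, which is much smaller for stable networks, see Remark \ref{stable}.

We then find the limits of both statements. A regular factor $\lambda(N_0)$ can take the place of the extra factor in (\ref{one}), for all convex $\cK$, if and only if $\sum_k\lambda(2^k)<\infty$. For the unit ball of $B^s_{\infty,q}$ the exact condition is $(\lambda(2^k))\in\ell_q$, so that H\"older--Zygmund balls need no extra factor. As for analyticity, activations chosen from a Gevrey class of order $\gamma>1$ approximate univariate Lipschitz functions in $L_1$, at fixed width and with bounded weights, at the exact rate $\ell^{-\gamma-1}$. This is better than the rate $\ell^{-2}$ in (\ref{PW}) for every $\gamma>1$.

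Other estimates of the type (\ref{PW}) are given in \cite{PW2,OB,LSYZ,N}. They concern the worst case for a fixed activation. Individual functions that are hard along a subsequence of network sizes appear in \cite{Y1,PV,G,La}, for particular activations or quantized weights. The closest work is that of Grohs, Klotz and Voigtlaender \cite{GKV}. They construct measures on Besov and Sobolev balls for which almost every function has the critical exponent of approximation by quantized networks. We use their scheme, in which a small ball estimate is combined with a count of networks. What we add to it is the treatment of all convex compact sets, of real weights and free activations, and the exact size of the loss. Counting free univariate functions by their entropy goes back to Vitushkin's work on superpositions \cite{V}, see also \cite{KT}. Storing the target in the activation is the idea of Maiorov and Pinkus \cite{MP}.

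In \S\ref{S2}, we fix the notation and recall the known results that we need. In \S\ref{S3}, we cover the outputs of all networks of a given cost. The estimates from below are proved in \S\ref{S4}, and their sharpness in \S\ref{S5}.

\section{Preliminaries}\label{S2}
Throughout, $\Omega=[0,1]^d$ and $X$ is a Banach space in which $C(\Omega)$ is continuously embedded. For $f\in X$ and $\cK,\cU\subset X$ we put
$$
E(f,\cU)_X:=\inf_{\Phi\in\cU}\|f-\Phi\|_X,\qquad E(\cK,\cU)_X:=\sup_{f\in\cK}E(f,\cU)_X .
$$
The constants $c,C>0$, and those implied by $\lesssim$, $\gtrsim$, $\asymp$, may depend on the fixed data, such as $d$, $X$, $\cK$ and the family of activations. In an estimate for one function they may depend on that function. They never depend on the varying quantities $W,\ell,w,m,k$.

\subsection{Entropy numbers}
The entropy number $\epsilon_m(\cK)_X$ is the infimum of the radii $\epsilon$ such that $\cK$ lies in a union of $2^m$ closed balls of radius $\epsilon$. A maximal separated subset is a net, and therefore
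\begin{equation}\label{pack}
\epsilon_m(\cK)_X>0\ \Rightarrow\ \cK\text{ contains $2^m$ points at mutual distances at least }\tfrac12\epsilon_m(\cK)_X .
\end{equation}
We call a positive sequence $\lambda=(\lambda_k)_{k\ge1}$ \emph{regular} if $\lambda_k/2\le\lambda_{k+1}\le\lambda_k$, and we write $\lambda(m):=\lambda_{\lfloor\log_2m\rfloor}$ for $m\ge2$. If $m\asymp m'$, then $\lambda(m)\asymp\lambda(m')$ and $\psi(m)\asymp\psi(m')$.

\subsection{Families of activation functions}
By a \emph{family} $\cS$ we mean one of the following sets of functions $\sigma:\R\to\R$, where $M\ge1$ and $\gamma\ge1$.
\begin{itemize}
\item The set $\{\sigma\}$, where $\sigma$ is any Lipschitz function.
\item The set $\cR(M)$ of all $\sigma\in C^2(\R)$ with $|\sigma(0)|,|\sigma'(0)|\le M$ such that $\sigma''$ extends holomorphically to
$\{z:|\mathrm{Im}\,z|<(1+|\mathrm{Re}\,z|)/M\}$ and satisfies $|\sigma''(z)|\le Me^{-|z|/M}$ there. For large $M$, it contains $\tanh$, the logistic function, softplus, SiLU and GELU.
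\item The Gevrey ball $\cG_\gamma(M)$ of all $\sigma\in C^\infty(\R)$ with $\sup_\R|\sigma^{(i)}|\le M^{i+1}(i!)^\gamma$ for $i\ge0$. Every real function with a bounded holomorphic extension to a strip around $\R$ belongs to some $\cG_1(M)$.
\end{itemize}
We denote by $L$ the Lipschitz constant of $\sigma$ in the first case. In the other two cases we put $L:=M+M^2$, which is a Lipschitz constant for all members of the family.

\subsection{Neural networks}
A network with width $W$ and depth $\ell$ computes, for $x\in\Omega$,
$$
\eta_0=x,\qquad \eta_{j+1}=\bar\sigma_j(A_j\eta_j+b_j)\in\R^W,\quad 0\le j<\ell,\qquad \Phi(x)=A_\ell\eta_\ell+b_\ell\in\R .
$$
Here $\bar\sigma_j$ applies a member of $\cS$ to each coordinate. Either one activation is \emph{shared} by all neurons, and we put $v:=1$, or the neurons have \emph{individual} activations, and we put $v:=W\ell$. The entries of the $A_j$ and $b_j$ form the parameter vector $y\in\R^n$, where $n\ge\max\{4,W\ell\}$. We write $\Sigma(W,\ell,\cS;w)$ for the set of outputs with $\|y\|_\infty\le w$ and any shared activation from $\cS$, and $\Sigma^*(W,\ell,\cS;w)$ for the corresponding set with individual activations.

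Let $\|A_t\|$ be the spectral norm, and let an empty product be equal to $1$. With $w=\|y\|_\infty$, we set
$$
\Lambda:=\max_{1\le i\le j\le\ell}\ \prod_{t=i}^{j-1}\big(L\|A_t\|\big),\qquad p:=\log_2\big(n(w+1)\Lambda\big),
$$
and define the \emph{cost} of the network as
\begin{equation}\label{cost}
N:=np+vH,\qquad H:=\begin{cases}0,&\cS=\{\sigma\},\\ p^2\log_2p,&\cS=\cR(M),\\ W(w+1)p^{\gamma+1},&\cS=\cG_\gamma(M).\end{cases}
\end{equation}
Since $\|A_t\|\le Ww$ for $1\le t<\ell$, we have for $W\ge2$
\begin{equation}\label{pN}
p\lesssim\ell\log_2(W(w+1)),\qquad np\lesssim N_0 .
\end{equation}
We denote by $\cU(m)=\cU_\cS(m)$ the set of outputs of all networks with $N\le m$, whatever their width, depth, parameters and activations from $\cS$.

The next result is used only in \S\ref{S5}. We write $\|g\|_{C^r}:=\max_{|\nu|\le r}\|D^\nu g\|_{C(\Omega)}$.

\begin{theorem}[{\cite[Theorem 3.1]{N}}]\label{nag}
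For every integer $r\ge1$ there are an integer $B$ and a constant $C$ such that, for all integers $V\ge2$, $D\ge1$ and all $g$ with $\|g\|_{C^r}\le1/d$,
$$
E\big(g,\Sigma(BV,BD,{\rm ReLU};1)\big)_{C(\Omega)}\le C\,(V^2D^2\log V)^{-r/d}.
$$
\end{theorem}

\section{Networks of bounded cost form small sets}\label{S3}
Rounding the parameters is the standard way of covering a set of networks, see \cite{OB}, and \cite{LS} for the use of spectral norms. Here we round the activations too, and we treat all architectures together.

\begin{theorem}\label{cover}
For every family $\cS$ and every $a>0$ there is a constant $C_*$ such that, for all $m\ge2$, the set $\cU(m)$ is covered by at most $2^{C_*m}$ balls of $X$ with radius $m^{-a}$.
\end{theorem}
{\bf Proof:}
We sort the networks with $N\le m$ into groups according to the values of $W,\ell,v,\lceil p\rceil$ and $\lceil w\rceil$. Since $W,\ell,p\le m$ and $w\le2^m$, there are at most $2^{Cm}$ groups, and it suffices to cover one of them. Within a group, $p$ and $w+1$ are constant up to a factor of $2$. We put $T:=2^{\lceil p\rceil}$, so that $W\ell(w+1)\Lambda\le T$.

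\emph{Perturbation.} In the Euclidean norm we have
$$
|\eta_1|\le CW(w+1),\qquad |\eta_{j+1}|\le L\|A_j\|\,|\eta_j|+CW(w+1).
$$
By the definition of $\Lambda$, it follows that $|\eta_j|\le C\ell\Lambda W(w+1)\le CT$.

Let $0<\delta<1$. We round each parameter towards zero to a multiple of $\delta$, and we replace each activation by a member of $\cS$ that differs from it by at most $\delta$ on $[-R,R]$. Here $R:=CW(\lceil w\rceil+1)$ if $\cS=\cG_\gamma(M)$, and $R:=CT^2$ otherwise. Let $\tilde\eta_j$ and $\tilde\Phi$ belong to the new network, and let $e_j:=|\eta_j-\tilde\eta_j|$. Then $e_1\le CW\delta$.

Suppose that $e_1,\dots,e_j\le1$. The arguments of the activations in layer $j+1$ of the new network then lie in $[-R,R]$; for $\cG_\gamma(M)$ this holds because its members are bounded by $M$. Hence
$$
e_{j+1}\le L\|A_j\|e_j+LW\delta\,|\tilde\eta_j|+(L+1)\sqrt W\delta\le L\|A_j\|e_j+CWT\delta .
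$$
The same inequality holds at the earlier layers, and so $e_{j+1}\le C\ell\Lambda WT\delta\le CT^2\delta$. If $\delta\le cT^{-2}$, the induction continues up to the last layer. Since $\|A_\ell\|\le T$, we arrive at
$$
\|\Phi-\tilde\Phi\|_X\le C\|\Phi-\tilde\Phi\|_{C(\Omega)}\le CT^3\delta .
$$
We take $\delta:=c\,m^{-a}T^{-3}$, so that the right side is at most $m^{-a}$.

\emph{Counting.} Let $q:=\lceil\log_2(C'TR^2/\delta)\rceil$ with a large constant $C'$, so that $q\le C(p+\log_2m)$. The rounded parameters are described by $Cnq$ bits.

For the activations we use piecewise Taylor expansions, as in \cite{KT}. Suppose that on an interval the $i$-th Taylor term of a function is bounded by $M2^{-i}$ for $i<q$, and the remainder by $M2^{-q}$. Rounding the $q$ normalized coefficients to multiples of $2^{-q}/q$, we see that $Cq^2$ bits determine the function on this interval up to $C2^{-q}$.

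A function $\sigma\in\cG_\gamma(M)$ has this property on each interval of length $h=(2Mq^{\gamma-1})^{-1}$, because
$$
|\sigma^{(i)}|h^i/i!\le M(Mh)^i(i!)^{\gamma-1}\le M2^{-i},\qquad i\le q .
$$
Thus $CRq^{\gamma+1}$ bits determine $\sigma$ on $[-R,R]$ up to $\delta$.

If $\sigma\in\cR(M)$, then $|\sigma''|\le M2^{-q}$ outside $[-Mq,Mq]$. For real $z_0$, the function $\sigma''$ is holomorphic and bounded by $M$ in the disc with center $z_0$ and radius $(1+|z_0|)/(3M)$. By Cauchy's estimates it has the above property on the concentric interval with one third of this radius. At most $C\log_2q$ such intervals cover $[-Mq,Mq]$. After rounding also $\sigma(0)$ and $\sigma'(0)$, we find that $Cq^2\log_2q$ bits determine $\sigma$ on $[-R,R]$ up to $CR^22^{-q}\le\delta$.

In both cases we keep one member of $\cS$ for each description that occurs. The new network is then described by a number of bits that is at most a constant times the expression (\ref{cost}) with $q$ in place of $p$. If $\log_2m\le8p$, then $q\le Cp$, and this number is at most $CN\le Cm$. Otherwise $n$, $v$ and $W(w+1)$ are at most $2^p\le m^{1/8}$, and $q\le C\log_2m$, so the number is again at most $Cm$.
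\hfill$\Box$

\section{Estimates from below for all networks at once}\label{S4}
We first show that a random series with enough independent choices at each scale stays away from all the sets $\cU(m)$.

\begin{lemma}\label{series}
For $k\ge1$, let $P_k\subset X$ consist of $2^{2^k}$ points at mutual distances at least $\rho_k$, where $\rho_k\gtrsim2^{-ak}$ for some $a>0$. For every family $\cS$ there are $\kappa>0$ and $k_0$ such that
\begin{equation}\label{few}
\#\big\{u\in P_k:\ E(g+u,\cU(\kappa2^k))_X<\rho_k/4\big\}\le2^{2^{k-1}},\qquad g\in X,\quad k\ge k_0 .
\end{equation}
Suppose in addition that $\sum_k\max_{u\in P_k}\|u\|_X<\infty$, and let the $u_k$ be independent and uniformly distributed on $P_k$. Then for every $g\in X$, almost surely,
\begin{equation}\label{as}
E\Big(g+\sum_{j\ge1}u_j,\ \cU(\kappa2^k)\Big)_X\ge\rho_k/4\qquad\text{for all large }k .
\end{equation}
\end{lemma}
{\bf Proof:}
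We apply Theorem \ref{cover} with the exponent $a+1$ and put $\kappa:=1/(2C_*)$. For large $k$, the set $\cU(\kappa2^k)$ is covered by at most $2^{2^{k-1}}$ balls with radius $(\kappa2^k)^{-a-1}\le\rho_k/4$. If $u$ is counted in (\ref{few}), then $g+u$ is at distance less than $\rho_k/2$ from one of their centers. No center can serve two points of $P_k$, which proves (\ref{few}).

Next, we condition on all $u_j$ with $j\ne k$ and use (\ref{few}) with $g+\sum_{j\ne k}u_j$ in place of $g$. The inequality in (\ref{as}) fails for a given $k\ge k_0$ with probability at most $2^{-2^{k-1}}$, and the Borel--Cantelli lemma completes the proof.
\hfill$\Box$

\begin{theorem}\label{main}
Let $\cK\subset X$ be compact, with $\epsilon_m(\cK)_X\gtrsim\psi(m)$ for $m\ge2$, where $\psi$ is as in {\rm(\ref{psi})}.
\begin{itemize}
\item[{\rm(i)}] For every family $\cS$,
$$
E(\cK,\cU_\cS(m))_X\gtrsim\psi(m),\qquad m\ge2 .
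$$
\item[{\rm(ii)}] Let $\cK$ be convex, and let $\lambda$ be regular with $\sum_k\lambda_k<\infty$. Then there is a Borel probability measure $\mu$ on $\cK$, depending only on $\cK$, $X$ and $\lambda$, with the following property. For every family $\cS$, every $g\in X$ and $\mu$-almost every $f$,
$$
E(g+f,\cU_\cS(m))_X\gtrsim\lambda(m)\psi(m),\qquad m\ge2 .
$$
In particular, for $\mu$-almost every $f$, every network with activations from $\cS$, output $\Phi$ and cost $N$ satisfies $\|f-\Phi\|_X\gtrsim\lambda(N)\psi(N)$.
\end{itemize}
\end{theorem}
{\bf Proof:}
By (\ref{pack}), there are sets $Q_k\subset\cK$ of $2^{2^k}$ points at mutual distances at least $c\psi(2^k)$. Note that $\psi(2^k)\gtrsim2^{-(\alpha+1)k}$.

(i) We use (\ref{few}) with $P_k=Q_k$ and $g=0$. It gives $E(\cK,\cU(\kappa2^k))_X\ge c\psi(2^k)/4$ for $k\ge k_0$. Given $m$, let $k$ be the least integer with $k\ge k_0$ and $\kappa2^k\ge m$. Then $\cU(m)\subset\cU(\kappa2^k)$ and $2^k\asymp m$, and (i) follows.

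(ii) We may assume that $\sum_k\lambda_k=1$. Let the $f_k$ be independent and uniformly distributed on $Q_k$, and let $\mu$ be the distribution of
$$
f=\sum_{k\ge1}\lambda_kf_k .
$$
The series converges absolutely, and $f\in\cK$ because $\cK$ is closed and convex. Since $\lambda_k\gtrsim2^{-k}$, Lemma \ref{series} applies to $P_k=\lambda_kQ_k$ and $\rho_k=c\lambda_k\psi(2^k)$. Thus (\ref{as}) holds for $\mu$-almost every $f$. We pass from $k$ to $m$ as in (i), with $k_0$ now depending on $f$ and $g$.
\hfill$\Box$
\bigskip

In terms of width, depth and weight bound, the theorem reads as follows.

\begin{cor}\label{cor}
Let $\cK$ be as in Theorem {\rm\ref{main}}. Fix $\delta\ge0$, $M\ge1$ and a Lipschitz function $\sigma$. Let $W\ge2$, and let $\Sigma$ be any of the sets
\begin{itemize}
\item[{\rm(a)}] $\Sigma(W,\ell,\sigma;w)$, with no restriction on $W,\ell,w$;
\item[{\rm(b)}] $\Sigma(W,\ell,\cR(M);w)$, with $w\le n^\delta$ and $W\ge\log_2\ell$;
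\item[{\rm(c)}] $\Sigma^*(W,\ell,\cR(M);w)$, with $w\le n^\delta$ and $2\le\ell\lesssim W/[\log_2W]^2$;
\item[{\rm(d)}] $\Sigma(W,\ell,\cG_1(M);w)$, with $\ell\ge2$ and $w\lesssim W/\log_2W$.
\end{itemize}
Then $E(\cK,\Sigma)_X\gtrsim\psi(N_0)$. If $\cK$ is convex and $\lambda$ is regular and summable, there is $f\in\cK$, independent of $W,\ell,w,\delta,M$, such that
$E(f,\Sigma)_X\gtrsim\lambda(N_0)\psi(N_0)$ in all four cases.
\end{cor}
{\bf Proof:}
We check that $\Sigma\subset\cU(CN_0)$. By (\ref{pN}), it suffices to show that $vH/p\lesssim n$. In case (a), $H=0$.

In cases (b) and (c) we have $p\lesssim\ell\log_2(W\ell)$, and so $p\log_2p\lesssim\ell[\log_2(W\ell)]^2$. In case (b) this is at most $CW^2\ell$ if $\ell>1$, and at most $CW$ if $\ell=1$. In case (c) it is at most $CW$, while $v=W\ell$. In case (d),
$$
W(w+1)p\lesssim W(w+1)\ell\log_2W\lesssim W^2\ell .
$$
Now Theorem \ref{main} applies. Since $\mu$ does not depend on the family, almost every $f$ works simultaneously for $\{\sigma\}$ and for the countably many families $\cR(M)$ and $\cG_1(M)$ with integer $M$.
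\hfill$\Box$
\bigskip

The first assertion in case (a) is (\ref{PW}). The second one, with $\lambda_k\asymp k^{-1}[\log_2(k+1)]^{-2}$, is (\ref{one}).

\begin{remark}\label{stable}
Let $\cS=\{\sigma\}$. Networks with $(w+1)\Lambda\le n^\delta$ have cost $N\lesssim n\log_2n$, whatever their depth. This covers polynomially bounded weights with $L\|A_t\|\le1+C/\ell$ for $1\le t<\ell$. For these networks, Theorem {\rm\ref{main}} gives $\psi(n\log_2n)$ in place of $\psi(N_0)$. Thus, to improve on $\psi(n)$ by a power of $n$ with polynomially bounded weights, growing depth is not enough: $\Lambda$ must grow faster than every power of $n$.
\end{remark}

\begin{remark}
If $\cK$ is the unit ball of a Banach space $Y$, then $\mu$ has compact support in $Y$. Since $g$ in {\rm(ii)} is arbitrary, the functions that obey the estimate are prevalent in $Y$ in the sense of {\rm\cite{HSY}}.
\end{remark}

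\begin{remark}
Convexity cannot be omitted in {\rm(ii)}. Let $\cK\subset C[0,1]$ consist of $0$ and all functions $2^{-k\alpha}\sum_j\pm h_{k,j}$, $k\ge1$, where the $h_{k,j}$ are the hats of height $1$ on the $2^k$ dyadic intervals of length $2^{-k}$. Then $\cK$ is compact and $\epsilon_m(\cK)_{C[0,1]}\gtrsim m^{-\alpha}$, but each of its elements is the output of a ReLU network.
\end{remark}

\section{Sharpness of the estimates}\label{S5}
\subsection{The loss for a single function}
Let $s>0$, fix an integer $r>s$, and put $\alpha:=s/d$, $a:=r/d$. We use the K-functional
$$
{\rm K}(f,t):=\inf_{g\in C^r}\big(\|f-g\|_{C(\Omega)}+t\|g\|_{C^r}\big).
$$
For $1\le q\le\infty$, the unit ball of the Besov space $B^s_{\infty,q}$, in one of its equivalent norms, is
$$
\cB^s_q:=\Big\{f\in C(\Omega):\ \|f\|_{C(\Omega)}+\big\|\big(2^{k\alpha}{\rm K}(f,2^{-ka})\big)_{k\ge1}\big\|_{\ell_q}\le1\Big\}.
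$$
We assume in this subsection that $X$ is continuously embedded in $L_1(\Omega)$. The set $\cB^s_q$ is convex and compact. The functions constructed in the next proof also show that $\epsilon_m(\cB^s_q)_X\gtrsim m^{-\alpha}$.

\begin{theorem}\label{besov}
For a regular sequence $\lambda$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\lambda\in\ell_q$;
\item[{\rm(ii)}] for every Lipschitz $\sigma$ there is $f\in\cB^s_q$ such that, for all $W\ge2$, $\ell$ and $w$,
$$
E(f,\Sigma(W,\ell,\sigma;w))_X\gtrsim\lambda(N_0)N_0^{-\alpha}.
$$
\end{itemize}
\end{theorem}
{\bf Proof:}
Assume (i). Let $\phi\ne0$ be a smooth function supported in the interior of $\Omega$, and let $\nu:=\lceil2^{(k+3)/d}\rceil$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{T}, there are at least $2^{\nu^d/8}\ge2^{2^k}$ sign vectors of length $\nu^d$, any two of which differ in at least $\nu^d/8$ places. They give a set $Q_k$ of $2^{2^k}$ functions
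$$
u(x)=\sum_{j\in\{0,\dots,\nu-1\}^d}\pm\phi(\nu x-j),\qquad\|u\|_{C(\Omega)}\le C,\quad\|u\|_{C^r}\le C2^{ka},
$$
at mutual distances at least $c$ in $L_1$, and hence in $X$. For any choice of $u_k\in Q_k$, the function $f=\sum_k\lambda_k2^{-k\alpha}u_k$ satisfies
$$
2^{j\alpha}{\rm K}(f,2^{-ja})\le C\sum_k\lambda_k2^{(j-k)\alpha}\min\{1,2^{(k-j)a}\}\le C\sum_k\lambda_k2^{-\min\{\alpha,a-\alpha\}|k-j|}.
$$
By Young's inequality, a fixed positive multiple of $f$ belongs to $\cB^s_q$. We apply Lemma \ref{series} to the same multiple of the sets $\lambda_k2^{-k\alpha}Q_k$. As in \S\ref{S4}, (\ref{as}) and (\ref{pN}) give (ii).

For the converse, we claim that there are $W_0,\ell_0$ such that, for $\|f\|_{C(\Omega)}\le1$,
\begin{equation}\label{jack}
E(f,\Sigma(W,\ell,{\rm ReLU};1))_X\le C\,{\rm K}(f,N_0^{-a}),\qquad W\ge W_0,\quad\ell\ge\ell_0 .
\end{equation}
We choose $g$ with $\|f-g\|_{C(\Omega)}+N_0^{-a}\|g\|_{C^r}\le2{\rm K}(f,N_0^{-a})\le2$. If $g=0$ there is nothing to prove. Otherwise we put $\rho:=d\|g\|_{C^r}\le2dN_0^a$. Theorem \ref{nag}, with $V=\lfloor W/B\rfloor$ and $D=\lfloor\ell/(2B)\rfloor$, approximates $g/\rho$ with error $CN_0^{-a}$ and leaves at least $\ell/2$ layers unused.

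A layer with $\lfloor W/2\rfloor$ copies of each of $z_+$ and $(-z)_+$, and weights bounded by $1$, can multiply $z$ by any number in $[0,\lfloor W/2\rfloor]$. For large $W_0,\ell_0$ we have $\lfloor W/2\rfloor^{\ell/2}\ge2dN_0^a$. Thus the unused layers can multiply the output by $\rho$, which proves (\ref{jack}).

Now let $f$ be given by (ii) for the ReLU, and take $\ell=\ell_0$ and $w=1$. For each large $k$ there is $W\ge W_0$ with $2^k\le N_0<2^{k+1}$. Then (\ref{jack}) gives $\lambda_k\lesssim2^{k\alpha}{\rm K}(f,2^{-ka})$, and so $\lambda\in\ell_q$.
\hfill$\Box$

\begin{remark}
The case $q=1$ shows that the summability in Theorem {\rm\ref{main}(ii)} is necessary. The case $q=\infty$, $\lambda_k=1$, together with {\rm(\ref{jack})}, gives one function $f\in\cB^s_\infty$ with
$$
E(f,\Sigma(W,\ell,{\rm ReLU};1))_X\asymp(W^2\ell^2\log_2W)^{-s/d}\qquad\text{for all }W\ge W_0,\ \ell\ge\ell_0 .
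$$
\end{remark}

\subsection{The restrictions on the activations}
Let $d=1$, let $X=L_1[0,1]$, and let $\cK$ be the set of $1$-Lipschitz functions bounded by $1$. Then $\epsilon_m(\cK)_X\gtrsim1/m$, and the right side of (\ref{PW}) is $1/N_0$.

\begin{theorem}\label{gev}
For this class $\cK$ the following holds.
\begin{itemize}
\item[{\rm(i)}] For every $\gamma>1$ there are constants $M,W,w$ such that
$$
E(\cK,\Sigma(W,\ell,\cG_\gamma(M);w))_X\asymp\ell^{-\gamma-1},\qquad\ell\ge1 .
$$
\item[{\rm(ii)}] For all $W\ge2$ and $w\ge1$,
$$
E(\cK,\Sigma(W,2,\cG_1(2);w))_X\lesssim(Ww)^{-1}.
$$
\end{itemize}
\end{theorem}
{\bf Proof:}
(i) For fixed $W$ and $w$ the cost is at most $C\ell^{\gamma+1}$, so the estimate from below follows from Theorem \ref{main}(i). For the estimate from above, we store $f\in\cK$ in the activation and read it by bit extraction, a technique from \cite{BMM,Y2}.

Let $t\ge2$ and $J$ be powers of $2$ with $t^\gamma/2<J\le t^\gamma$, and let $h:=1/(Jt)$. For $0\le j<J$ we choose signs $e_{j,0},\dots,e_{j,t-1}\in\{\pm1\}$ one after another, so that
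\begin{equation}\label{walk}
S_{j,i}:=f(j/J)+h\sum_{i'<i}e_{j,i'}\quad\text{satisfies}\quad|S_{j,i}-f(j/J+ih)|\le h,\qquad0\le i\le t .
\end{equation}
This is possible because $f$ is $1$-Lipschitz. We put $\theta_j:=\sum_{i<t}e_{j,i}4^{-i}$.

\emph{The activation.} The discrete Fourier transform gives real $1$-periodic trigonometric polynomials $T_1,T_2$ with $T_1(j/J)=f(j/J)$ and $T_2(j/J)=\theta_j$, whose $i$-th derivatives are bounded by
$$
2J(2\pi J)^i\le2Je^{\gamma t}(2\pi)^i(i!)^\gamma .
$$
Here we used $J\le t^\gamma$ and $t^i\le e^ti!$. Since $\gamma>1$, we can fix two functions $\varphi,\chi$ in some Gevrey ball of order $\gamma$ as follows. The function $\varphi$ is odd and nondecreasing, with $\varphi(z)=z$ on $[0,1/2]$ and $\varphi=1$ on $[1,\infty)$. The function $\chi$ equals $1$ on $[0,1]$ and is supported in $(-1,2)$. Let
$$
\sigma(z):=\varphi(z)+2^{-Dt}\big[\chi(z-12)T_1(z)+\chi(z-16)T_2(z)\big],
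$$
where the integer $D=D(\gamma)$ is so large that $2Je^{\gamma t}\le2^{Dt}$. By the Leibniz rule, $\sigma\in\cG_\gamma(M)$ with $M=M(\gamma)$. Moreover, $\sigma=\varphi$ on $(-\infty,11]$, and
\begin{equation}\label{read}
\sigma(12+j/J)-1=2^{-Dt}f(j/J),\qquad\sigma(16+j/J)-1=2^{-Dt}\theta_j .
\end{equation}
A number $z\in[-2,2]$ passes through a layer unchanged, as $4\varphi(z/4)$.

\emph{The address.} Suppose that ${\rm dist}(x,h\mathbb Z)\ge h^2$, and define $0\le j<J$ and $0\le i<t$ by $0<x-j/J-ih<h$. The first $\log_2(1/h)$ binary digits of $x$ are produced by the recursion
$$
x_0=x,\qquad\xi_u=\tfrac12\big(1+{\rm sgn}(x_u-\tfrac12)\big),\qquad x_{u+1}=2x_u-\xi_u .
$$
Since $|x_u-1/2|\ge h^2$, each sign is computed exactly by $2\log_2(1/h)+2$ iterations of $z\mapsto\varphi(2z)$. The first $\log_2J$ digits are accumulated in one number, which ends as $j/J$.

The remaining digits are those of $i$, and we use them to form $\tau=4^{-i}$. We start with $\tau=1$. A digit $\xi$ of weight $2^u$ in $i$ changes $\tau$ to $\tau-(1-4^{-2^u})\xi\tau$, where the product is computed as
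$$
\xi\tau=2\varphi(\tau/2+2-2\xi)-2+2\xi,\qquad\xi\in\{0,1\},\quad0\le\tau\le1 .
$$
This stage takes $O([\log_2t]^2)$ layers.

\emph{The decoding.} From (\ref{read}) and $Dt$ doublings we obtain $S=f(j/J)$ and $\theta=\theta_j$. We then repeat $t$ times the step
$$
e:=\varphi(2\theta),\qquad g:=\varphi(4-8\tau),
$$
$$
S\leftarrow S+h\Big[\varphi(e+g-1)+\frac{1-g}2\Big],\qquad\theta\leftarrow4(\theta-e),\qquad\tau\leftarrow\varphi(4\tau).
$$
At the start of step $i'=0,\dots,t-1$ we have $|\theta-e_{j,i'}|\le1/3$ and $\tau=\min\{4^{i'-i},1\}$. Hence $e=e_{j,i'}$, while $g=1$ for $i'<i$ and $g=-1$ for $i'\ge i$. The bracket equals $e_{j,i'}$ in the first case and $0$ in the second. The output is therefore $S_{j,i}$, which by (\ref{walk}) is within $2h$ of $f(x)$.

At each stage only a bounded number of quantities is kept, and all coefficients are bounded. Thus the width and the parameters are bounded by constants, and the depth is at most $Ct$. The excluded points $x$ form a set of measure at most $2h$, on which the output is bounded by a constant because $|\sigma|\le M$. So the error in $L_1$ is at most $Ch\le Ct^{-\gamma-1}$. For large $\ell$ we choose $t\asymp\ell$ and add identity layers to reach depth $\ell$. For the other $\ell$ we use the zero function.

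(ii) Let $R:=2\lfloor W/2\rfloor w$ and $F(z):=f\big(\arcsin\min\{|z|/R,\sin1\}\big)$. This function is even, bounded by $1$ and $(2/R)$-Lipschitz. Its convolution $G$ with the standard Gaussian density is even, and satisfies $|G-F|\le2/R$ and $|G^{(i)}|\le\sqrt{i!}$. Hence $\sigma:=\sin+\,G$ belongs to $\cG_1(2)$.

The first layer consists of $\lfloor W/2\rfloor$ pairs $\sigma(x),\sigma(-x)$. With the weights $\pm w$ they give $z=R\sin x$. The second layer and the output compute $\frac12(\sigma(z)+\sigma(-z))=G(R\sin x)$, which is within $2/R$ of $F(R\sin x)=f(x)$.
\hfill$\Box$

\begin{remark}
In {\rm(i)} we have $1/N_0\asymp\ell^{-2}$, so Corollary {\rm\ref{cor}(d)} fails for every Gevrey order $\gamma>1$. By {\rm(ii)}, it also fails for $\gamma=1$ when $w/(W\log_2W)\to\infty$. Thus its restriction on $w$ is optimal up to a factor $[\log_2W]^2$. We have not determined whether the ranges in {\rm(b)} and {\rm(c)} are optimal.
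\end{remark}

\begin{thebibliography}{99}
\bibitem{BMM} P. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Comput. 10 (1998).
\bibitem{G} S. Goebbels, On sharpness of error bounds for multivariate neural network approximation, arXiv:2004.02203.
\bibitem{GKV} P. Grohs, A. Klotz, F. Voigtlaender, Phase transitions in rate distortion theory and deep learning, Found. Comput. Math. 23 (2023).
\bibitem{HSY} B. Hunt, T. Sauer, J. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992).
\bibitem{KT} A. Kolmogorov, V. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959).
\bibitem{La} S. Lanthaler, Operator learning of Lipschitz operators: an information-theoretic perspective, arXiv preprint, 2024.
\bibitem{LSYZ} B. Li, Z. Shen, H. Yang, S. Zhang, Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression, arXiv:2609.25710.
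\bibitem{LS} P. Long, H. Sedghi, Generalization bounds for deep convolutional neural networks, ICLR, 2020.
\bibitem{MP} V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, Neurocomputing 25 (1999).
\bibitem{N} T. Nagler, Optimal approximation of smooth functions by ReLU neural networks, arXiv:2610.22693.
\bibitem{OB} W. Ou, H. B\"olcskei, Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression, arXiv:2410.06378.
\bibitem{PV} P. Petersen, F. Voigtlaender, Optimal approximation of piecewise smooth functions using deep ReLU neural networks, Neural Networks 108 (2018).
\bibitem{PW2} G. Petrova, P. Wojtaszczyk, Limitations on approximation by deep and shallow neural networks, J. Mach. Learn. Res. 24 (2023).
\bibitem{PW} G. Petrova, P. Wojtaszczyk, Neural networks: deep, shallow, or in between?, arXiv preprint, October 2023.
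\bibitem{T} A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\bibitem{V} A. Vitushkin, On Hilbert's thirteenth problem, Dokl. Akad. Nauk SSSR 95 (1954).
\bibitem{Y1} D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017).
\bibitem{Y2} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, COLT, 2018.
\end{thebibliography}
\end{document}
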